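# One Square Suffices: A Short Proof of the One-Step Convergence Bound for Sign-Prioritized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sign-prioritized federated learning (SP-FL) sends the signs and the moduli of each local gradient in separate packets. Its resource allocation rests on a one-step convergence bound due to Yue, Yao, Xu, Yang, Karagiannidis, and Niyato, whose proof passes through nine auxiliary terms and several long polynomial expansions. We prove the same bound, with the same constants and for every learning rate, by reading off two moments of the received gradient and completing one square. The proof invokes no outside lemma. We also make explicit an independence condition that the original proof uses tacitly. We show that this condition cannot simply be dropped, and we give the form of the bound that holds without it.

## I. Introduction

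In wireless federated learning (FL), devices upload gradients to a parameter server (PS) over links that may lose packets. Radio resources are commonly allocated by minimizing an upper bound on the training loss. Since such a bound serves as the design objective, it should be easy to verify and to adapt.

Several methods address packet loss at the level of whole updates. In [3], outage and quantization error were analyzed jointly, and resources were assigned so as to equalize the outage probabilities. In [4], a lost local model was replaced by the previous global model. Other methods distinguish among the bits of a single gradient. Only the signs were transmitted in [5], while polar codes were used in [6] to give stronger protection to the more significant bits.

The SP-FL method of Yue *et al.* [1], part of which appeared in [2], combines compensation with unequal protection. Its main theoretical result, [1, Theorem 1], bounds the expected change in the loss over one iteration. The only proof known to us is the one in [1, Appendix A]. That proof rewrites an inner product as a combination of random squared norms and then splits the estimate into nine named terms. Their expansions in the success probabilities $p$ and $q$ contain monomials up to $p^3q$, although every monomial with a positive power of $q$ cancels in the end.

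A more direct starting point is standard in stochastic optimization: smoothness bounds the expected change in the loss through the mean and the second moment of the search direction. This principle appears in [7, Lemma 4.2], and it underlies the analyses of biased gradients in [8] and [9]. We apply it to SP-FL, with the following contributions.

- We give a short, self-contained proof of [1, Theorem 1]. The key observation is that the terms of the bound that are quadratic in $p$ come from the squared norm of one deterministic vector. The case-by-case expansions of [1] and their cancellations are then unnecessary.
- We identify the role of the joint law of the two packet outcomes. The bound extends to any joint law once $p$ is replaced by a conditional probability, and it can fail without this replacement.

Section II recalls the model, and Section III states the bound. Section IV treats correlated packets, and Section V concludes. The proof of the bound is in Appendix A.

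*Notations:* Vectors are set in boldface. The symbols $\langle\cdot,\cdot\rangle$, $\|\cdot\|$, and $\odot$ stand for the inner product, the Euclidean norm, and the entrywise product. We fix an iteration $n$ and omit its index except on the model $\mathbf w_n$. All probabilities and expectations are conditional on $\mathbf w_n$, the compensation vector, and the resource allocation of that iteration.

## II. System Model

### A. Federated Learning Model

There are $K$ devices, and device $k$ has a differentiable loss $F_k:\mathbb R^l\to\mathbb R$. The global loss, the local gradients, and the global gradient are

$$
F=\frac1K\sum_{k=1}^K F_k,\qquad \mathbf g_k=\nabla F_k(\mathbf w_n),\qquad \mathbf g=\nabla F(\mathbf w_n).
$$

We write $\mathbf s_k$ for the sign vector of $\mathbf g_k$ and $|\mathbf g_k|$ for its vector of moduli, so that $\mathbf g_k=\mathbf s_k\odot|\mathbf g_k|$. The sign of a zero entry may be taken to be $0$ or $\pm1$.

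### B. Gradient Quantization Model

Let the entries of $|\mathbf g_k|$ lie in $[g_k^{\min},g_k^{\max}]$. A quantizer with $b\ge1$ bits divides this range into $2^b-1$ cells of equal width $\Delta_k$. A modulus $t$ in the cell $[c,c+\Delta_k]$ is rounded to $c+\Delta_k$ with probability $(t-c)/\Delta_k$, and to $c$ otherwise. If $\Delta_k=0$, it is left unchanged. We denote the rounded vector by $\mathbf Q_k$ and, as in [1], set

$$
\delta_k^2\triangleq\frac{l\,(g_k^{\max}-g_k^{\min})^2}{4(2^b-1)}=(2^b-1)\frac{l\Delta_k^2}{4}. \tag{1}
$$

### C. Sign-Prioritized Transmission and Aggregation

Device $k$ receives a fraction $\beta_k$ of the bandwidth and spends a fraction $\alpha_k$ of its power on the sign packet. The sign packet arrives correctly with probability $q_k$, and the modulus packet with probability $p_k$. For Rayleigh fading, the values used in [1] are

$$
q_k=\exp\frac{H_s(\beta_k)}{\alpha_k},\qquad p_k=\exp\frac{H_v(\beta_k)}{1-\alpha_k}, \tag{2}
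$$

with $p_k=0$ when $\alpha_k=1$. Here $H_s$ and $H_v$ are negative and inversely proportional to the transmit power. Our proof allows arbitrary $p_k\in[0,1]$ and $q_k\in(0,1]$. The update below is undefined for $q_k=0$.

The PS discards a device whose signs are lost. If only the moduli are lost, it substitutes a compensation vector $\bar{\mathbf g}$ with nonnegative entries. After scaling by $1/q_k$, the contribution of device $k$ is

$$
\mathbf u_k=
\begin{cases}
\mathbf s_k\odot\mathbf Q_k/q_k, & \text{with probability } q_kp_k,\\
\mathbf s_k\odot\bar{\mathbf g}/q_k, & \text{with probability } q_k(1-p_k),\\
\mathbf 0, & \text{with probability } 1-q_k,
\end{cases} \tag{3}
$$

where the case that occurs is independent of the rounding. The probabilities in (3) treat the two packet outcomes of a device as independent. They are the probabilities used in [1, Appendix A], and we return to them in Section IV. No independence across devices is required.

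With learning rate $\eta>0$, the model is updated by

$$
\mathbf w_{n+1}=\mathbf w_n-\frac{\eta}{K}\sum_{k=1}^K\mathbf u_k. \tag{4}
$$

## III. One-Step Convergence Analysis

### A. Assumptions and Preliminary Lemma

We work under the two assumptions of [1].

**Assumption 1.** There is a constant $L>0$ such that, for all $k$, $\mathbf w$, and $\mathbf w'$,

$$
F_k(\mathbf w')\le F_k(\mathbf w)+\langle\nabla F_k(\mathbf w),\mathbf w'-\mathbf w\rangle+\frac L2\|\mathbf w'-\mathbf w\|^2. \tag{5}
$$

**Assumption 2.** For all $k$, we have $\|\mathbf g_k-\mathbf g\|^2\le\epsilon_k^2$.

The following lemma contains all the probability that is needed. Its first step is the usual estimate for stochastic rounding [3, Lemma 1], which we reprove.

**Lemma 1.** *The vector in (3) satisfies*

$$
\mathbb E[\mathbf u_k]=p_k\mathbf g_k+(1-p_k)\,\mathbf s_k\odot\bar{\mathbf g}, \tag{6}
$$

$$
\mathbb E\|\mathbf u_k\|^2\le M_k\triangleq\frac{p_k(\|\mathbf g_k\|^2+\delta_k^2)+(1-p_k)\|\bar{\mathbf g}\|^2}{q_k}. \tag{7}
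$$

*Proof.* The rounding of $t\in[c,c+\Delta_k]$ has mean $t$ and variance $(t-c)(c+\Delta_k-t)\le\Delta_k^2/4$. Hence $\mathbb E[\mathbf Q_k]=|\mathbf g_k|$ and, by (1), $\mathbb E\|\mathbf Q_k\|^2\le\|\mathbf g_k\|^2+\delta_k^2$. Now average over the three cases of (3), noting that entrywise multiplication by $\mathbf s_k$ does not increase norms. ∎

### B. The Convergence Bound

**Theorem 1** (Yue *et al.* [1, Theorem 1]). *Let $\upsilon_k\triangleq\langle\mathbf g_k,\mathbf s_k\odot\bar{\mathbf g}\rangle=\langle|\mathbf g_k|,\bar{\mathbf g}\rangle\ge0$. Under Assumptions 1 and 2, for every $\eta>0$,*

$$
\begin{aligned}
\mathbb E[F(\mathbf w_{n+1})]-F(\mathbf w_n)\le{}&-\frac\eta2\|\mathbf g\|^2+\frac\eta2\|\bar{\mathbf g}\|^2\\
&+\frac\eta K\sum_{k=1}^K\left(\|\mathbf g_k\|^2+\epsilon_k^2-2\upsilon_k\right)+\frac\eta{2K}\sum_{k=1}^K G_k,
\end{aligned} \tag{8}
$$

*where*

$$
\begin{aligned}
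G_k\triangleq{}&\left(-4p_k+p_k^2+L\eta\frac{p_k}{q_k}\right)\|\mathbf g_k\|^2+\left(-2p_k+p_k^2+L\eta\frac{1-p_k}{q_k}\right)\|\bar{\mathbf g}\|^2\\
&+(6p_k-2p_k^2)\,\upsilon_k+L\eta\frac{p_k}{q_k}\delta_k^2.
\end{aligned} \tag{9}
$$

*Proof.* See Appendix A. ∎

The quantity $G_k$ is the function $G(\alpha_{k,n},\beta_{k,n})$ of [1], and substituting (2) gives the exponential form displayed there. The next two remarks compare the proofs.

**Remark 1.** Both proofs use smoothness and Jensen's inequality. In [1], the inner product $\langle\mathbf g,\mathbf u_k\rangle$ is converted into squared norms before the expectation is taken. This introduces $\mathbb E\|\mathbf u_k-\mathbf g\|^2$, whose expansion occupies most of that proof. The inner product is linear in $\mathbf u_k$, however, so (6) already determines its expectation. The one square that we discard equals the slack in the inequality $\|\mathbf a+\mathbf b\|^2\le2\|\mathbf a\|^2+2\|\mathbf b\|^2$ as applied in [1], which explains why the constants agree.

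**Remark 2.** In [1], an upper bound is substituted for $\sum_k\mathbb E\|\mathbf u_k\|^2$, although this sum has the coefficient $-\eta(1-L\eta)/(2K)$ there. The coefficient is negative when $L\eta<1$. In that range, the step must be repaired by keeping the quantization error exact until all its occurrences have been combined. In our proof, the second moment occurs only once and has a positive coefficient, so all learning rates are covered together.

## IV. Extension to Correlated Packet Outcomes

This section is not needed for the proof of Theorem 1. The capacity formulas in [1] use the same fading coefficient for both packets of a device. Read literally, they make the two outcomes dependent, whereas the proof in [1] uses the product probabilities in (3).

**Corollary 1.** *Let the two packet outcomes of each device have any joint law with $q_k>0$, independently of the rounding. Then (8) holds with $p_k$ in (9) replaced by*

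$$
\rho_k\triangleq\Pr(\text{moduli received}\mid\text{signs received}).
$$

*If both packets experience the same fading coefficient, then $\rho_k=\min\{1,p_k/q_k\}$.*

*Proof.* The law (3) holds with $\rho_k$ in place of $p_k$, so Theorem 1 applies. Under common fading, each packet succeeds exactly when the same channel gain exceeds that packet's threshold. The two events are therefore nested, and their intersection has probability $\min\{p_k,q_k\}$. ∎

**Remark 3.** The replacement cannot be omitted. Take $K=l=1$, $F(w)=w^2/2$, $L=\eta=w_n=1$, $\bar g=0$, and $g_1^{\min}=g_1^{\max}=1$. Then $\delta_1=\upsilon_1=0$, and we may take $\epsilon_1=0$. In (2), the choice $\alpha_1=H_s/(H_s+H_v)$ gives $p_1=q_1=e^{H_s+H_v}$, which equals $1/4$ for a suitable transmit power.

Under common fading, the two packets now succeed together. Thus $w_{n+1}=-3$ with probability $1/4$, and $w_{n+1}=1$ otherwise. The left side of (8) equals $1$. With the unconditional probability $p_1$, we have $G_1=1/16$, so the right side is only $17/32$.

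## V. Conclusion

We have derived the one-step convergence bound of SP-FL, with its constants unchanged, from two moments and one completed square. The argument holds for every learning rate. It also covers correlated sign and modulus packets, provided that the success probability of the moduli is conditioned on receipt of the signs.

## Appendix A: Proof of Theorem 1

Averaging (5) over $k$ gives the same inequality for $F$. We apply it to the update (4), use $\|\frac1K\sum_k\mathbf u_k\|^2\le\frac1K\sum_k\|\mathbf u_k\|^2$, and take expectations. By (7),

$$
\mathbb E[F(\mathbf w_{n+1})]-F(\mathbf w_n)\le\frac{\eta}{2K}\sum_{k=1}^K\Big(-2\langle\mathbf g,\mathbb E[\mathbf u_k]\rangle+L\eta M_k\Big). \tag{10}
$$

Let $\mathbf x_k$ be the reflection of the mean (6) in the point $\mathbf g_k$:

$$
\mathbf x_k\triangleq2\mathbf g_k-\mathbb E[\mathbf u_k]=(2-p_k)\,\mathbf g_k-(1-p_k)\,\mathbf s_k\odot\bar{\mathbf g}.
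$$

Since $\|\mathbf x_k-\mathbf g\|^2\ge0$,

$$
\begin{aligned}
-2\langle\mathbf g,\mathbb E[\mathbf u_k]\rangle
&=2\langle\mathbf g,\mathbf x_k\rangle-4\langle\mathbf g,\mathbf g_k\rangle\\
&\le\|\mathbf x_k\|^2+\|\mathbf g\|^2-4\langle\mathbf g,\mathbf g_k\rangle\\
&=\|\mathbf x_k\|^2-\|\mathbf g\|^2-2\|\mathbf g_k\|^2+2\|\mathbf g_k-\mathbf g\|^2.
\end{aligned} \tag{11}
$$

Expanding $\|\mathbf x_k\|^2$ and using $\|\mathbf s_k\odot\bar{\mathbf g}\|\le\|\bar{\mathbf g}\|$, we obtain

$$
\begin{aligned}
\|\mathbf x_k\|^2&\le(4-4p_k+p_k^2)\|\mathbf g_k\|^2+(1-2p_k+p_k^2)\|\bar{\mathbf g}\|^2+(-4+6p_k-2p_k^2)\,\upsilon_k\\
&=4\|\mathbf g_k\|^2+\|\bar{\mathbf g}\|^2-4\upsilon_k+G_k-L\eta M_k,
\end{aligned} \tag{12}
$$

where the equality is the definition (9) of $G_k$. By (11), (12), and Assumption 2, the $k$-th summand in (10) is at most

$$
-\|\mathbf g\|^2+\|\bar{\mathbf g}\|^2+2\left(\|\mathbf g_k\|^2+\epsilon_k^2-2\upsilon_k\right)+G_k.
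$$

Inserting this into (10) gives (8). ∎
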